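# Tower-type bounds for the outer functions of the constructive Kolmogorov–Arnold superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the outer ReLU networks must be in the Kolmogorov–Arnold superposition of Sprecher and Köppen. With $2n+1$ terms in dimension $n$, and for every nonconstant Lipschitz function on $[0,b]^n$ with $b<1$, the smallest size that gives error $\epsilon$ is a tower of exponentials of height $(1+o(1))\log(1/\epsilon)/\log(1+1/n)$. The lower bound also holds for $b=1$, where we show that the superposition can fail altogether.

## 1. Introduction

In 1957, the work of Arnold [1] and Kolmogorov [2] on Hilbert's 13th problem ended with the discovery that every continuous function of $n$ variables is a sum of $2n+1$ terms of a very special kind. Each term applies a univariate *outer* function to a sum of fixed univariate *inner* functions. Vitushkin and Henkin showed in the 1960s that the inner functions cannot be continuously differentiable [3], and Sternfeld showed in 1985 that $2n$ terms are not enough [4].

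Hecht-Nielsen read this formula as a neural network in 1987 [5], and Girosi and Poggio objected two years later that its ingredients were too irregular to be useful [6]. An explicit version, on which the objection can be tested, was proposed by Sprecher in 1996 and 1997 [7, 8]. It was corrected by Köppen in 2002 [9] and analyzed by Braun and Griebel in 2009 [10]. It reads
$$f(x)=\sum_{j=0}^m\phi_j(\xi_j(x)),\qquad \xi_j(x)=\sum_{i=1}^n\lambda_i\psi(x_i+ja),\tag{1}$$
where $m\ge2n$ and $\psi$ is Köppen's function. The outer functions come from an iteration whose $r$th step uses $k_r(f)$ digits of each variable.

In 2019, Montanelli and Yang [11] combined (1) with the very deep ReLU networks of Yarotsky [12]. They obtained networks of size $\epsilon^{-\mathcal O(\log n)}$ for the class $K_C$ of functions whose integers $k_r(f)$ stay bounded. Schmidt-Hieber remarked that this class is hard to relate to smoothness, and changed to a discontinuous inner function [13]. Other authors let the number of terms grow as $\epsilon\to0$ [14, 15].

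The irregularity of outer functions is studied in the theses of Braun [16] and Liu [17]. Lai and Shen observed it numerically for Lorentz's inner functions, even when $f$ is linear, and left open which functions have moderate outer functions [18]. Entropy arguments [19] give lower bounds that are powers of $\epsilon^{-1}$, for the worst function in a smoothness class. We know of no lower bound for (1) that applies to a given smooth function and to all choices of outer functions.

In this paper, we ask what the approach of [11] costs for an ordinary function, such as $f(x)=x_1$, when the outer networks are chosen in the best possible way. For every nonconstant Lipschitz function, we show that their size is a tower of twos whose height is
$$\frac{\log\epsilon^{-1}}{\log\kappa}+\mathcal O(\log^*\epsilon^{-1}),\qquad\kappa=\frac{m+1-n}{n}.$$
Here the towers are $T_0=1$ and $T_{h+1}=2^{T_h}$, and $\log^*t$ is the least $h\geq 0$ with $t\le T_h$. For $m=2n$ the height is about $n\log\epsilon^{-1}$, so the dimension appears in the height of the tower.

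Section 2 describes the superposition (1), and Section 3 studies the level sets of the $\xi_j$. Section 4 contains two results about approximate outer functions. The main theorem is proved in Section 5.

## 2. The superposition of Sprecher and Köppen

We fix integers $n\ge2$ and $m\ge2n$, and an even integer $\gamma\ge m+2$. This includes the choice $m=2n$, $\gamma=2n+2$ of [11]. Let
$$q_k=\gamma^{-(n^k-1)/(n-1)},\qquad\tau_k=\sum_{\ell>k}q_\ell,\qquad a=\frac1{\gamma(\gamma-1)},\qquad\alpha=\log_\gamma2,$$
so that $q_{k+1}=q_k^n/\gamma$ and $\tau_k\le q_k^n/(\gamma-1)$. The weights are $\lambda_1=1$ and $\lambda_i=\sum_{u\ge1}q_u^{i-1}$ for $2\le i\le n$. Their sum satisfies
$$\Lambda=\sum_{i=1}^n\lambda_i<1+\frac1{\gamma-1}+\frac2{\gamma^3}<\frac{\gamma-1}{\gamma-2}<2.\tag{2}$$

The recursion that defines Köppen's function [11, Prop. 2.2] can be phrased in terms of increments. We have $\psi(0)=0$, and the increments over $[0,1]$ and $[1,2]$ equal $1$. A $\gamma$-adic interval of length $\gamma^{1-k}$ and increment $\mu$ is cut into $\gamma$ equal parts. The first $\gamma-2$ parts receive $q_k$ each, and the last two receive $(\mu-(\gamma-2)q_k)/2$ each.

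By induction, the increments over $\gamma$-adic intervals of length $\gamma^{-k}$ lie in $[q_k,2^{-k}]$, so $\psi$ is continuous and strictly increasing. Since $\gamma$ is even, these increments are integer multiples of $q_k$.

We write $\psi_j(x)=\psi(x+ja)$ and work on $\Omega=[0,b]^n$, with $0<b<1$; Proposition 2.4 explains this choice. All the $\xi_j$ take values in $[0,3]$. We use the maximum norm on $\mathbb R^n$, with closed balls $B(x,r)$. We write $\omega_f$ for the modulus of continuity, and $\operatorname{osc}$ for supremum minus infimum. The constants $c,C>0$, and the meaning of "large", depend only on $n,m,\gamma,b$ and $f$.

The shifts in (1) are easiest to follow with a coloring. For $k\ge1$, let $\Delta_k=\gamma^{-k}/(\gamma-1)$. A *cell of level $k$* is an interval $[\nu\Delta_k,(\nu+1)\Delta_k]\subset[0,1]$ with $\nu$ an integer. Its *color* is the residue of $-1-\nu$ modulo $\gamma-1$, taken in $\{0,\dots,\gamma-2\}$. A cell has $\gamma$ children at the next level. The first and the last have the color of their parent, and every other color occurs exactly once in between.

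**Proposition 2.1 (Increments of the inner function).** *Let $I$ be a cell of level $k$ and $0\le j\le m$. If $I$ does not have color $j$, the increment of $\psi_j$ over $I$ is $\tau_k$. If it has color $j$, the increment lies in $[q_k/2,2^{-k}]$, and the increments over the first and last children of $I$ are equal.*

*Proof.* Since $a=\gamma^{k-1}\Delta_k$, we have $I+ja=[d+e\Delta_k,d+(e+1)\Delta_k]$, with $d\in\gamma^{-k}\mathbb Z$, $0\le e\le\gamma-2$ and $e\equiv\nu+j\pmod{\gamma-1}$. Thus $e=\gamma-2$ exactly when $I$ has color $j$.

The digits of $d+e\Delta_k$ after position $k$ all equal $e$, so $\psi(d+e\Delta_k)=\psi(d)+e\tau_k$. This gives the increment $\tau_k$ when $e<\gamma-2$. When $e=\gamma-2$, the increment is $\mu-(\gamma-2)\tau_k$ with $\mu\in[q_k,2^{-k}]$. In that case the two shifted children are the final cells of the last two parts of $[d,d+\gamma^{-k}]$, and these parts have equal increments. ∎

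It follows that $\psi_j$ is $\alpha$-Hölder continuous, and that
$$|x-y|\ge2\Delta_k\quad\Longrightarrow\quad|\psi_j(x)-\psi_j(y)|>\tau_k.\tag{3}$$

**Proposition 2.2 (Expansion of the inner function).** *Fix $j$. There are coefficients $0\le c_v(x)\le\gamma$ such that $\psi_j(x)=\sum_{v\ge0}c_v(x)q_v$ on $[0,1]$, with the following properties.*

1. *If $x$ is an endpoint of a cell of level $L$, then $c_v(x)\in2^{-L}\mathbb Z$ for all $v$.*
2. *If $x$ lies in a cell of level $v$ whose color is not $j$, then $c_v(x)\in\mathbb Z$.*
3. *If $c_v(x)$, $c_{v+1}(x)$ and $c_{v+2}(x)$ are congruent modulo $1$, then they are integers.*

*Proof.* Write $x+ja=\sum_{v\ge0}i_v\gamma^{-v}$ in base $\gamma$, without an infinite tail of digits $\gamma-1$. Call a digit *high* if it is $\gamma-2$ or $\gamma-1$, and *low* otherwise. Let
$$\theta_v=\sum_u(i_{v+u}-\gamma+2)2^{-u},$$
where the sum is over the $u\ge1$ for which $i_{v+1},\dots,i_{v+u}$ are all high. Set $c_v=i_v+\theta_v$ if $i_v$ is low, and $c_v=(\gamma-2)(1-\theta_{v-1})$ if it is high.

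Let $d_v$ be the truncation of $x+ja$ after position $v$, and $\mu_v$ the increment of $\psi$ over $[d_v,d_v+\gamma^{-v}]$. The numbers $P_v=\psi(d_v)+\theta_v\mu_v$ tend to $\psi_j(x)$, and $P_0=c_0$. Let $v\geq1$. If $i_v$ is low, then $\theta_{v-1}=0$ and $\mu_v=q_v$, so $P_v-P_{v-1}=c_vq_v$. If $i_v$ is high, then $2\theta_{v-1}=i_v-\gamma+2+\theta_v$, and
$$P_v-P_{v-1}=(\gamma-2)q_v+\theta_{v-1}(2\mu_v-\mu_{v-1})=c_vq_v.$$
This proves the expansion.

In case 1, no digit after position $L$ equals $\gamma-1$, so every $\theta_v$ lies in $2^{-L}\mathbb Z$. In case 2, we have $x+ja\le d_v+(\gamma-2)\Delta_v$, hence $\theta_v=0$. This implies that $c_v$ is one of the integers $i_v$, $\gamma-2$ and $(\gamma-2)/2$.

In case 3, if $i_{v+1}$ or $i_{v+2}$ is low, then $\theta_v$ or $\theta_{v+1}$ vanishes, and one of the three coefficients is an integer. If both digits are high, then $2c_{v+1}\equiv c_{v+2}\pmod1$, so $c_{v+1}$ is an integer. ∎

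Remove from $\Omega$ all points that have a coordinate in the interior of a cell of level $k$ and color $j$. The connected components of the rest are boxes of diameter at most $\gamma^{-k}$, which we call the *$j$-towns* of level $k$. The next result is the separation property on which [8, 10] rely. We include a proof because it uses $b<1$.

**Proposition 2.3 (Separation of the towns).** *For large $k$, the images under $\xi_j$ of distinct $j$-towns of level $k$ are at distance at least $q_{k+2}$.*

*Proof.* A town lies in a box $\prod_i[d_i-ja,\,d_i-ja+(\gamma-2)\Delta_k]$ with $d_i\in\gamma^{-k}\mathbb Z$. Its image lies in $\sum_i\lambda_i\psi(d_i)+[0,(\gamma-2)\Lambda\tau_k]$. For two distinct towns, the numbers $A_i=\psi(d_i)-\psi(d_i')$ belong to $q_k\mathbb Z$ and are not all zero. Moreover $|A_i|<1$, since $b+\gamma^{-k}<1$.

Let $\lambda_1'=1$, and for $i\ge2$ let $\lambda_i'=\sum_{u=1}^kq_u^{i-1}=N_iq_k^{i-1}$, where $N_i\equiv1\pmod\gamma$. The sum $\sum_i\lambda_i'A_i$ belongs to $q_k^n\mathbb Z$, and we claim that it is nonzero. This is clear if only $A_1$ is nonzero. Otherwise, let $i\geq 2$ be the last index with $A_i\ne0$. The earlier terms lie in $q_k^{i-1}\mathbb Z$. The $i$th does not, because $N_i$ is prime to $\gamma$ and $0<|A_i|<1$.

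Therefore $|\sum_i\lambda_i'A_i|\ge\gamma q_{k+1}$. Since $\sum_i(\lambda_i-\lambda_i')=(1+o(1))q_{k+1}$, the two images are at distance at least $[\gamma-1-(\gamma-2)\Lambda-o(1)]q_{k+1}$. We conclude with (2). ∎

The representation (1) is usually stated on the closed unit cube, as in [11, Prop. 2.4]. With this inner function and these weights, that statement needs a correction.

**Proposition 2.4 (Failure on the closed unit cube).** *If $\gamma\ge m+3$ or $n\ge4$, some polynomial is not a uniform limit on $[0,1]^n$ of functions $F=\sum_jg_j\circ\xi_j$.*

*Proof.* For $j\le\gamma-3$, the digits give $\psi_j(0)=j\tau_1$ and $\psi_j(\frac1{\gamma-1})=q_1+(j+1)\tau_1=\psi_j(0)+\lambda_2$. Also $\psi_j(1)=\psi_j(0)+1$. Hence $\xi_j$ takes the same value at $x=(\frac1{\gamma-1},0,z)$ and $y=(0,1,z)$, for every $z=(z_3,\dots,z_n)$.

If $\gamma\ge m+3$, then $F(x)=F(y)$, which excludes the polynomial $x_2$. If $\gamma=m+2$, then $F(y)-F(x)$ depends on $z$ only through $\sum_{i\ge3}\lambda_i\psi_m(z_i)$. For $n\ge4$ this sum does not determine $z_3$, which excludes $x_2x_3$. ∎

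## 3. Level sets of the inner sums

A *cube of level $\ell$* is a product of $n$ cells of level $\ell$, its *sides*. It *avoids* the color $j$ if neither its sides nor their ancestors of levels $\ell-1$, $\ell-2$ and $\ell-3$ have color $j$. The image of such a cube under $\xi_j$ has length at most $2\tau_\ell$. The letter $J$ always denotes a subset of $\{0,\dots,m\}$ with $n$ elements, and $\xi_J=(\xi_j)_{j\in J}$.

Our first goal is to show that the values of $\xi_J$ on a suitable cube that avoids $J$ are taken again on a cube of exponentially higher level. The main ingredient is a gap argument in the style of Liouville.

**Proposition 3.1 (Rigidity of the inner sums).** *Let $\ell$ be large and $L=\lfloor2^{\ell/2}\rfloor$. Let $x\in\Omega$ be a vertex of a cube of level $\ell$ that avoids $j$, and $z\in\Omega$ a vertex of a cube of level $L$. If $|\xi_j(z)-\xi_j(x)|\le q_\ell$, then $|z-x|<2\Delta_{\ell-2}$.*

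*Proof.* Let $A_i=\psi_j(z_i)-\psi_j(x_i)$ and $c_{i,v}=c_v(z_i)-c_v(x_i)$. Then $|c_{i,v}|\le\gamma$, $c_{i,v}\in2^{-L}\mathbb Z$, and
$$\xi_j(z)-\xi_j(x)=\sum_{v\ge0}c_{1,v}q_v+\sum_{i=2}^n\sum_{u\ge1}\sum_{v\ge0}c_{i,v}\,q_u^{i-1}q_v.$$
Give the terms of the first sum the *order* $n^v$, and those of the second the order $(i-1)n^u+n^v$. Every order has at most two nonzero digits in base $n$. Let $\zeta=\gamma^{-1/(n-1)}$. There are at most $nN$ terms of order $N$. Each is its coefficient times an integer power of $1/\gamma$ that lies between $\zeta^N$ and $\zeta^{N-n}$.

Let $k=\ell-4$, and let $N\le n^\ell$ be a positive multiple of $n^k$. The integers in $[N-n^{k-3},N-1]$ have at least three nonzero digits, so they are not orders. The sum $S_N$ of the terms of order less than $N$ is therefore either zero or at least $2^{-L}\zeta^{N-n^{k-3}}$ in absolute value. On the other hand, bounding the remaining terms gives
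$$|S_N|\le q_\ell+CN\zeta^N\le Cn^\ell\zeta^N.$$
Since $L+\ell=o(n^{k-3})$, we get $S_N=0$. Consequently, for each positive multiple $N<n^\ell$ of $n^k$, the terms with order in the *block* $[N,N+n^k)$ sum to zero.

First take $N=(i-1)n^u+n^v$, with $i\geq2$ and distinct $u,v\in\{k,\dots,k+3\}$. Then $N$ is the only order in its block. For $i\ge3$ there is one term of this order, so $c_{i,v}=0$. For $i=2$ there are two, and $c_{2,u}+c_{2,v}=0$. As this holds for all pairs $u\ne v$, we obtain
$$c_{i,v}=0\qquad(i\ge2,\ k\le v\le k+3).\tag{4}$$

Next take $N=(i-1)n^u$, with $i\geq2$ and $k+1\le u\le k+3$, and let $R_i=\sum_{v<k}c_{i,v}q_v$. By (4), the terms left in this block are $c_{i,v}q_u^{i-1}q_v$ with $v<k$, together with $c_{1,u}q_u$ when $i=2$. Hence $R_i=0$ for $i\ge3$, and
$$c_{1,k+1}=c_{1,k+2}=c_{1,k+3}=-R_2.$$
By part 2 of Proposition 2.2, the three coefficients $c_u(x_1)$ are integers. The three coefficients $c_u(z_1)$ are thus congruent to $-R_2$, and part 3 gives $R_2\in\mathbb Z$.

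By (4), $|A_i-R_i|\le Cq_\ell$ for $i\ge2$. Since $|A_2|\le\psi_j(b)-\psi_j(0)<1$, we must have $R_2=0$. So $|A_i|\le Cq_\ell$ for $i\ge2$, and by the hypothesis also for $i=1$. Finally $Cq_\ell\le\tau_{\ell-2}$, and (3) applies. ∎

We shall solve equations with the Poincaré–Miranda theorem [20]. It states that a continuous map from a box to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one. Let $Q$ be a cube of level $k$, with lowest and highest vertices $z^-$ and $z^+$, whose sides carry the $n$ colors of $J$. The sides not of color $j$ contribute at most $2\tau_k$ to the variation of $\xi_j$, so the theorem gives
$$\xi_J(Q)\supset\prod_{j\in J}\big[\xi_j(z^-)+2\tau_k,\ \xi_j(z^+)-2\tau_k\big].\tag{5}$$

**Proposition 3.2 (Folding of the inner sums).** *There is an integer $p$ such that every cube $U$ of large level $k$ contains a cube $U'$ of level $k+p$ with the following property. For every $x\in U'$ and every $J$, some $x'\in U$ satisfies $\xi_J(x')=\xi_J(x)$ and $|x'-x|\ge\Delta_{k+p}$.*

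*Proof.* It suffices to treat one set $J$, since we may pass to smaller cubes for each $J$ in turn. In the $i$th side of $U$ choose a child $V_i$, all of these having the same color outside $J$. For $j\in J$, let $V_i^j$ be the unique child of $V_i$ of color $j$. These children occur from left to right in an order $j_1,\dots,j_n$ that does not depend on $i$.

For $j\in J$, normalize $\psi_j$ on $V_i$ by subtracting its value at the left endpoint and dividing by $\tau_{k+1}$. Normalize $\xi_j$ accordingly. By Proposition 2.1, as $k\to\infty$, the normalized $\psi_j$ is $o(1)$ to the left of $V_i^j$ and $1-o(1)$ to its right.

Let $\sigma_i=\sum_{i'>i}\lambda_{i'}$ and
$$Q=V_1^{j_2}\times V_2^{j_1}\times V_3^{j_3}\times\dots\times V_n^{j_n}.$$
By (5), the normalized image $\xi_J(Q)$ contains, up to $o(1)$ in the endpoints, the box
$$(\sigma_2+[1,1+\lambda_2])\times(\sigma_2+[0,1])\times\prod_{i\ge3}(\sigma_i+[0,\lambda_i]).$$

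Fix an integer $s$ with $2^{1-s}<\lambda_2$. To get the $i$th side of $U'$, start from $V_i^{j_i}$, take the last child $s-1$ times, and then take the first child. By Proposition 2.1, each step halves the normalized increment of $\psi_{j_i}$ up to $o(1)$. So for $x\in U'$ the normalized values are
$$\xi_{j_i}(x)=\sigma_i+\lambda_iu_i+o(1),\qquad u_i\in[1-2^{1-s},1-2^{-s}].$$
These lie in the box above with a fixed margin, so $\xi_J(x)=\xi_J(x')$ for some $x'\in Q$. At least one cell of level $k+2+s$ separates $x_1$ from $x_1'$. ∎

**Proposition 3.3 (Exponential gain in level).** *Let $U'\subset U\subset\Omega$ be as in Proposition 3.2. Let $Q\subset U'$ be a cube of level $\ell\ge k+p+4$ that avoids the colors of $J$. Then there is a cube $Q'\subset U$ of level $L=\lfloor2^{\ell/2}\rfloor$ that avoids all the colors outside $J$ and satisfies $\xi_J(Q)\subset\xi_J(Q')$.*

*Proof.* Let $x$ be the lowest vertex of $Q$, and take $x'$ from Proposition 3.2. Let $Q'\subset U$ be a cube of level $L$ containing $x'$. Its extreme vertices $z^\pm$ are at distance at least $\Delta_{\ell-4}-\Delta_L\ge2\Delta_{\ell-2}$ from $x$. Proposition 3.1 and monotonicity give
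$$\xi_j(z^-)<\xi_j(x)-q_\ell,\qquad\xi_j(z^+)>\xi_j(x)+q_\ell\qquad(j\in J).$$

For each $j\in J$, some side of $Q'$ thus has a $\psi_j$-increment larger than $q_\ell>\tau_{L-3}$. That side and its three nearest ancestors have color $j$. There are $n$ colors in $J$ and $n$ sides, so $Q'$ avoids all other colors, and (5) applies to it. The inclusion follows from $\xi_J(Q)\subset\xi_J(x)+[0,2\tau_\ell]^n$ and $2\tau_\ell+2\tau_L\le q_\ell$. ∎

For a single color, a similar gain is available near every point.

**Proposition 3.4 (Cubes of one color on a level set).** *Let $k$ be large, $B(x,\gamma^{-k})\subset\Omega$, $\ell>k$ and $\delta=2^{-\ell}q_{k+2}$. For every $j$, there is a cube $Q\subset B(x,\gamma^{-k})$ of level $\ell$, with all sides of color $j$, such that $\xi_j(Q)\supset\xi_j(x)+[-\delta,\delta]$.*

*Proof.* Let $v=(1-\Lambda,1,\dots,1)$. For $0\le t\le\tau_k$, define $x(t)$ by $\psi_j(x_i(t))=\psi_j(x_i)+tv_i$. By (3), this point exists and is within $2\Delta_k$ of $x$. Moreover $\xi_j(x(t))=\xi_j(x)$.

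Discard the $t$ for which some $x_i(t)$ lies in a cell of level greater than $k$ whose color is not $j$. By Proposition 2.1, they have measure at most $C\sum_{u>k}\gamma^u\tau_u\le C\gamma^kq_{k+2}$.

A cell of color $j$ has only two children of color $j$. For the remaining $t$, the point $x_1(t)$ therefore lies in one of at most $\gamma^{k+1}2^\ell$ cells of level $\ell$. Discard also the $t$ for which $\psi_j(x_1(t))$ is within $\delta$ of the image of an endpoint of one of these cells. They too have measure at most $C\gamma^kq_{k+2}$.

Since $\gamma^kq_{k+2}=o(\tau_k)$, some $t$ is left. We take for $Q$ the cube of level $\ell$ containing $x(t)$. Moving the first coordinate in $Q$ gives the required values. ∎

In several estimates we can afford to lose a bounded number of exponentials. Let $\rho_h=1/T_h$. For large $h$ and $B(x,\rho_h)\subset\Omega$, Hölder continuity and (3) give
$$\xi_j(B(x,\rho_{h+1}))\subset\xi_j(x)+[-\tfrac12\rho_h,\tfrac12\rho_h],\qquad\xi_j(B(x,\rho_h))\supset\xi_j(x)+[-\rho_{h+2},\rho_{h+2}].\tag{6}$$

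**Proposition 3.5 (Transversality of the level sets).** *Let $h$ be large, $B(x,\rho_h)\subset\Omega$ and $j'\ne j$. The values of $\xi_{j'}$ on the set $\{y\in B(x,\rho_h/2):\xi_j(y)=\xi_j(x)\}$ include an interval of length $\rho_{h+4}$.*

*Proof.* Let $k=T_h$ and $K=\lceil\log_2\tau_k^{-1}\rceil$. For $i\ge2$, let $I_i$ be a cell of level $K$ containing $x_i$. Since $2^{-K}\le\tau_k$, (3) shows that any points $y_i\in I_i$ determine a unique $y_1$ with $\xi_j(y)=\xi_j(x)$. It depends continuously on them, and $|y-x|\le2\Delta_k\le\rho_h/2$.

For $i\ge3$, fix $y_i$ at an endpoint of $I_i$. Choose two cells of level $K+2$ and color $j'$ in $I_2$, and note that a cell of color $j$ lies between them. Letting $y_2$ run through each gives two arcs in the level set. If both arcs met $j$-towns of level $K+2$, these towns would be distinct, contrary to Proposition 2.3.

Along one of the arcs, $y_1$ therefore stays inside cells of level $K+2$ and color $j$, and by continuity inside a single one. Along this arc $\xi_{j'}$ changes by at least $\lambda_2q_{K+2}/2-\tau_{K+2}\ge q_{K+3}$. Finally, $\log_2\log_2q_{K+3}^{-1}\le Cn^{T_h}\le T_{h+2}$. ∎

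## 4. Approximate outer functions

We start with a remark about towers. If $\beta>1$, $k_{r+1}=\lfloor\beta^{k_r}\rfloor$ and $k_0$ is large in terms of $\beta$, then
$$|\log^*k_r-\log^*k_0-r|\le1.\tag{7}$$
Indeed, for a small $c$ and a large $C$, we have $ck_{r+1}\ge2^{ck_r}$ and $Ck_{r+1}\le2^{Ck_r}$.

The upper bound comes from the classical iteration of Kolmogorov and Lorentz [2, 19], in which we keep track of the levels.

**Proposition 4.1 (Construction of the outer functions).** *Let $f$ be Hölder continuous on $\Omega$. There are continuous functions $\phi_j$ satisfying (1) on $\Omega$, and continuous piecewise linear functions $\phi_j^r$, such that $\|\phi_j-\phi_j^r\|_\infty\le C\kappa^{-r}$. The number of pieces and the Lipschitz constant of $\phi_j^r$ are at most $T_{r+C}$.*

*Proof.* We may assume $\|f\|_\infty\le1$. Let $e_0=f$ and $k_{r+1}=(2n)^{k_r}$, with $k_0$ large. Given $e_r$, choose a point $x_P$ in each $j$-town $P$ of level $k_r$. Let $u_{j,r}$ equal $e_r(x_P)/(m+1-n)$ on $\xi_j(P)$, be linear between these intervals, and be constant beyond them. By Proposition 2.3, it is well defined and has Lipschitz constant at most $\|e_r\|_\infty/q_{k_r+2}$. Set $e_{r+1}=e_r-\sum_ju_{j,r}\circ\xi_j$.

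A point $x$ fails to lie in a $j$-town for $s\le n$ values of $j$, since each coordinate is interior to at most one cell of level $k_r$. Hence
$$|e_{r+1}(x)|\le\frac{n-s}{m+1-n}\|e_r\|_\infty+\frac s{m+1-n}\|e_r\|_\infty+2\omega_{e_r}(\gamma^{-k_r})=\frac{\|e_r\|_\infty}\kappa+2\omega_{e_r}(\gamma^{-k_r}).$$

We show by induction that $\|e_r\|_\infty\le(2-2^{-r})\kappa^{-r}$. If this holds up to $r$, then
$$\omega_{e_r}(\gamma^{-k_r})\le\omega_f(\gamma^{-k_r})+C2^{-k_r}\sum_{r'<r}q_{k_{r'}+2}^{-1}\le C2^{-ck_r},$$
because $\log q_{k+2}^{-1}=o((2n)^k)$. For large $k_0$, this is at most $\frac12(2\kappa)^{-r-1}$ for all $r$, which completes the induction.

Let $\phi_j=\sum_{r\ge0}u_{j,r}$ and $\phi_j^r=\sum_{r'<r}u_{j,r'}$. The latter has at most $Cr\gamma^{nk_r}$ pieces and Lipschitz constant at most $2r/q_{k_r+2}$. Both are at most $T_{r+C}$ by (7). ∎

For the lower bound, we need to know that approximate outer functions that oscillate little somewhere in every interval oscillate little everywhere. Let $D=9m+2$.

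**Proposition 4.2 (Propagation of small oscillations).** *Let $f$ be Hölder continuous, and let $g_0,\dots,g_m$ satisfy $|f-\sum_jg_j\circ\xi_j|\le\epsilon$ on $\Omega$. Let $h$ be large and $B=B(x,\rho_h)\subset\Omega$. Suppose that, for all $j$ and $h'\ge h$, every interval of length $\rho_{h'}$ in $\xi_j(B)$ contains an interval of length $\rho_{h'+4}$ on which $\operatorname{osc}g_j\le A$. Then, for every $j$, the oscillation of $g_j$ on $\xi_j(x)+[-\rho_{h+D},\rho_{h+D}]$ is at most $2\epsilon+\rho_h+mA$.*

*Proof.* Fix $j$. We shrink $B$ once for each $j'\ne j$, keeping its center on the level set of $\xi_j$ through $x$.

Suppose the current ball is $B(y,\rho_{h'})$. Proposition 3.5 gives an interval of length $\rho_{h'+4}$. It contains an interval $I$ of length $\rho_{h'+8}$ on which $\operatorname{osc}g_{j'}\le A$. Choose $y'\in B(y,\rho_{h'}/2)$ on the level set, with $\xi_{j'}(y')$ the midpoint of $I$. The new ball is $B(y',\rho_{h'+9})$, which $\xi_{j'}$ maps into $I$ by (6).

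The last ball has radius $\rho_{h+9m}$. On it, $\operatorname{osc}f\le\rho_h$, and the $m$ terms with $j'\ne j$ oscillate by at most $A$ each. So $g_j\circ\xi_j$ oscillates by at most $2\epsilon+\rho_h+mA$. The second inclusion in (6) ends the proof. ∎

## 5. Main theorem

As in [11], the size of a ReLU network is its number of weights, and connections may skip layers. We put no restriction on the depth or on the values of the weights.

**Theorem 5.1 (Size of the outer networks).** *Let $f$ be a nonconstant function on $\Omega$ with $\omega_f(t)=o(t^\alpha)$ as $t\to0$, for instance a nonconstant Lipschitz function. Let $W(\epsilon)$ be the least $W$ for which there are ReLU networks $g_0,\dots,g_m$ of size at most $W$ with*
$$\Big\|f-\sum_{j=0}^mg_j\circ\xi_j\Big\|_{L^\infty(\Omega)}\le\epsilon.\tag{8}$$
*Then, with $\kappa=(m+1-n)/n$ and for all small $\epsilon$,*
$$\frac{\log\epsilon^{-1}}{\log\kappa}-C\log^*\epsilon^{-1}\ \le\ \log^*W(\epsilon)\ \le\ \frac{\log\epsilon^{-1}}{\log\kappa}+C.$$
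*The same bounds hold if the $g_j$ are arbitrary continuous functions and size is replaced by the Lipschitz constant, or by the total variation, on $[0,3]$.*

*Proof.* A continuous piecewise linear function with $N$ pieces is a ReLU network of size $\mathcal O(N)$. The upper bounds therefore follow from Proposition 4.1.

For the lower bounds, let $H$ be a large integer and $0\le\epsilon\le1$. Suppose that continuous functions $g_j$ satisfy (8), and that on $[0,3]$ they either all have at most $T_H$ linear pieces, or all have total variation at most $T_H$. We shall prove that
$$\epsilon\ge c\,m^{-h}\kappa^{-H},\qquad h=\log^*H.\tag{9}$$

Write $F=\sum_jg_j\circ\xi_j$ and $\Omega_t=[t,b-t]^n$. Let $w(t,\delta)$ be the supremum of the oscillations of $g_j$ on $\xi_j(x)+[-\delta,\delta]$, over all $j$ and all $x\in\Omega_t$. Fix $t>0$ such that $f$ is not constant on $\Omega_{4t}$. We bound $w$ at three scales, starting with the smallest.

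*Step 1: the scale $\rho_{H+D}$.* We check the hypothesis of Proposition 4.2 with $A=\rho_H$. Let $h'\ge H$, and let $I\subset\xi_j(\Omega_{t/2})$ have length $\rho_{h'}$.

If the variations are at most $T_H$, cut $I$ into intervals of length $\rho_{h'+4}$. On one of them, $\operatorname{osc}g_j\le T_HT_{h'}\rho_{h'+4}\le\rho_H$.

If there are at most $T_H$ pieces, let $k=T_{h'}$. Take a cube $U\subset\Omega$ of level $k$ containing a point of $\Omega_{t/2}$ that $\xi_j$ maps to the midpoint of $I$. Since $\xi_j(U)$ has length at most $2^{1-k}$, it lies in $I$.

The $\gamma^k$ cubes of level $2k$ along the diagonal of $U$ have images with disjoint interiors under every $\xi_{j'}$. There are fewer than $\gamma^k$ breakpoints in all. So on one of these cubes, $V$, every $g_{j'}\circ\xi_{j'}$ is an affine function of $\xi_{j'}$.

Let $S$ be the largest absolute value of the slopes, attained for the color $j^*$. Compare the values of $F$ at the extreme vertices of a cube of level $2k+1$ in $V$ whose sides have color $j^*$. This gives
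$$S\,(q_{2k+1}/2-m\tau_{2k+1})\le2\|f\|_\infty+2,$$
so $S\le T_{h'+3}$. The interval $\xi_j(V)$ has length at least $\tau_{2k}\ge\rho_{h'+4}$. On a subinterval of length $\rho_{h'+4}$, we have $\operatorname{osc}g_j\le S\rho_{h'+4}\le\rho_H$.

In both cases, Proposition 4.2 yields
$$w(t,\rho_{H+D})\le2\epsilon+(m+1)\rho_H.\tag{10}$$

*Step 2: the scale $\rho_{h+D}$.* Let $h'\ge h$, and let $I\subset\xi_j(\Omega_{2t})$ have length $\rho_{h'}$. As above, take a cube $U_H\subset\Omega_t$ of level $k=T_{h'}$ with $\xi_j(U_H)\subset I$. Applying Proposition 3.2 repeatedly gives cubes $U_H\supset\dots\supset U_0$, where $U_r$ has level $k+p(H-r)$. Let
$$\ell_0=k+pH+4,\qquad\ell_{r+1}=\lfloor2^{\ell_r/2}\rfloor,\qquad G_J=\sum_{j'\in J}g_{j'}\circ\xi_{j'}.$$
Let $A_r$ be the largest value of $\operatorname{osc}_QG_J$, over all $J$ and all cubes $Q\subset U_r$ of level $\ell_r$ that avoid the colors of $J$.

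For $r<H$ and such a pair $Q,J$, Proposition 3.3 gives a cube $Q'\subset U_{r+1}$ of level $\ell_{r+1}$ with $\operatorname{osc}_QG_J\le\operatorname{osc}_{Q'}G_J$. The function $F-G_J$ has $m+1-n$ terms, so it equals $\kappa$ times the average of $G_{J'}$ over the $n$-element sets $J'$ disjoint from $J$. The cube $Q'$ avoids all these sets. Therefore
$$A_r\le2\epsilon+C2^{-\ell_{r+1}}+\kappa A_{r+1}.$$

By (7), $\log^*\ell_H\ge h+H-1>H+D$. Hence $2\tau_{\ell_H}\le\rho_{H+D}$ and $A_H\le n\,w(t,\rho_{H+D})$. Using (10), $\ell_0\ge T_h$ and $\kappa^H\rho_H\le\rho_h$, we obtain
$$A_0\le C\kappa^H(\epsilon+\rho_H)+C\sum_{r\ge0}\kappa^r2^{-\ell_{r+1}}\le C(\kappa^H\epsilon+\rho_h).$$

Now take a child of color $j$ four times in succession in each side of $U_0$. The resulting cube $Q$ has level $\ell_0$ and avoids all other colors. Averaging over the sets $J$ that do not contain $j$ gives
$$\operatorname{osc}_Q\,g_j\circ\xi_j\le2\epsilon+C2^{-\ell_0}+\frac mnA_0.$$
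Since $H\le T_{h'}$, we have $\ell_0\le CT_{h'}$. The interval $\xi_j(Q)\subset I$ thus has length at least $q_{\ell_0}/2\ge\rho_{h'+4}$. Proposition 4.2 applies again, and
$$w(3t,\rho_{h+D})\le C(\kappa^H\epsilon+\rho_h).\tag{11}$$

*Step 3: a fixed scale.* Fix a large $k_0$ with $\sum_{k\ge k_0}\gamma^{-k}\le t$. Let $L_0\ge k_0+3$ be a large integer, to be chosen independently of $H$. Set
$$k_s=k_0+s,\quad L_{s+1}=\lfloor2^{L_s/2}\rfloor,\quad\delta_s=2^{-L_s}q_{k_s+2},\quad t_s=4t-\sum_{u<s}\gamma^{-k_u}\ge3t.$$

For $x\in\Omega_{t_s}$ and any $j$, Proposition 3.4 gives a cube of level $L_s$ in $\Omega_{t_{s+1}}$ whose image under $\xi_j$ contains $\xi_j(x)+[-\delta_s,\delta_s]$. Its other $m$ images have length at most $2\tau_{L_s}\le q_{L_s}^2\le\delta_{s+1}$. Hence
$$w(t_s,\delta_s)\le2\epsilon+\omega_f(\gamma^{-L_s})+m\,w(t_{s+1},\delta_{s+1}).$$
By (7), $\delta_s\le\rho_{h+D}$ for $s=h+D+2$. Iterating up to this index and using (11), we get
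$$w(4t,\delta_0)\le\sum_{s\ge0}m^s\omega_f(\gamma^{-L_s})+Cm^h(\kappa^H\epsilon+\rho_h).$$

Each $\xi_j(\Omega_{4t})$ is an interval of length at most $2$. Covering it with intervals of radius $\delta_0$ gives
$$\operatorname{osc}_{\Omega_{4t}}f\le C2^{L_0}\sum_{s\ge0}m^s\omega_f(\gamma^{-L_s})+C2^{L_0}m^h(\kappa^H\epsilon+\rho_h),$$
with $C$ independent of $L_0$. Since $\omega_f(\gamma^{-L})=o(2^{-L})$, the first term on the right tends to zero as $L_0\to\infty$. We fix $L_0$ so that it is at most half of the left-hand side. As $m^h\rho_h\to0$ when $H\to\infty$, this proves (9).

To finish, note that a univariate ReLU network of size $W$ has at most $2^W$ pieces, since each unit at most doubles their number. Also, a $W$-Lipschitz function has variation at most $3W$ on $[0,3]$. So (9) holds for every large $H\ge\log^*W(\epsilon)+1$. For small $\epsilon$, the least such $H$ is at most $\epsilon^{-1}$ by the upper bound, and thus $h\le\log^*\epsilon^{-1}$. Taking logarithms in (9) gives the lower bound. ∎

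The smoothness assumption is sharp: the function $f=\xi_0$ has $\omega_f(t)=\mathcal O(t^\alpha)$ and linear outer functions. By restriction, the lower bound also holds on $[0,1]^n$.

**Corollary 5.2 (Regularity of the outer functions).** *Let $f$ be as in Theorem 5.1. Any continuous functions $\phi_j$ that satisfy (1) on $\Omega$ obey*
$$\max_j\omega_{\phi_j}(\delta)\ge\kappa^{-(1+o(1))\log^*\delta^{-1}}\qquad(\delta\to0),$$
*and one of them has unbounded variation. There is a choice with $\max_j\omega_{\phi_j}(\delta)\le C\kappa^{-\log^*\delta^{-1}}$.*

*Proof.* For the first claim, apply (9) to the piecewise linear interpolants of mesh $\delta$, with $H=\log^*\delta^{-1}+1$. For the second, apply it with $\epsilon=0$. The functions of Proposition 4.1 satisfy $\omega_{\phi_j}(\delta)\le C\kappa^{-r}+T_{r+C}\delta$, and we take the largest $r$ with $T_{r+C}\le\log_2\delta^{-1}$. ∎

Let us return to the integers $k_r(f)$, for a nonconstant Lipschitz function on $[0,1]^n$. If they were bounded, the iterates of [11, Prop. 2.4] would have their breakpoints in a fixed finite set, and by (9) the iteration could not converge to $f$. So $K_C$ contains no nonconstant Lipschitz function for which the iteration converges to $f$.

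More generally, with $k=\max_{s\le r}k_s(f)$, the $r$th iterates have $\mathcal O(r\gamma^{nk})$ pieces. An error $\mathcal O(\eta^r)$ with $\eta<1$ therefore forces $k$ to be a tower of height at least $(1-o(1))\,r\log\eta^{-1}/\log\kappa$.

## 6. Discussion

We have found the cost of the outer functions in (1) for every nonconstant function that is smoother than Köppen's function. An oscillation carried by $n$ outer functions has to be canceled by the other $m+1-n$, on a scale that is smaller by one exponential. Each exponential thus reduces the error by the factor $\kappa$, and further smoothness of $f$ does not help.

The obstruction lies in the superposition. A direct ReLU approximation of a Lipschitz function needs only size $\mathcal O(\epsilon^{-n/2})$ [12]. Our bound applies to any method that, like that of [11], approximates outer functions belonging to the exact $\psi$. It does not apply to methods that change the inner function or the number of terms with $\epsilon$. Since it also holds for Lipschitz constants and total variations, it constrains outer networks with other activation functions as well.

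Several questions remain. We do not know whether the term $\log^*\epsilon^{-1}$ in the height can be replaced by a constant. Odd values of $\gamma$ would require changes in Propositions 2.2 and 2.3. Finally, Proposition 2.4 does not decide whether (1) holds on the closed unit cube when $\gamma=m+2$ and $n\le3$.
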